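\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Rd}{\mathbb{R}^{\mathrm{d}}}
\newcommand{\JL}{J_{\mathrm{L}}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\thit}{t_{\mathrm{hit}}}
\newcommand{\eb}{\epsilon_{\mathrm{bias}}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}

\title{A Short Proof of the Regret and Violation Bounds for Primal-Dual Policy Gradient in Average Reward Constrained MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

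\begin{document}
\maketitle

\begin{abstract}
Bai, Mondal and Aggarwal analyzed a primal-dual policy gradient algorithm for average reward Constrained Markov Decision Processes (CMDPs) with general parameterization. They bounded its regret by $T\sqrt{\eb}+\tO(T^{4/5})$ and its constraint violation by $T\delta\sqrt{\eb}+\tO(T^{4/5})$. We prove this theorem in about a page, with $T^{3/5}$ in place of $\tO(T^{4/5})$. The proof applies a two-sided form of a recent observation of Naskar et al.\ at two values of the Lagrange multiplier, and it needs neither duality nor an analysis of the gradient estimator. It uses the assumptions on the whole space in which the algorithm moves. If they are imposed only on a subset containing the path of the algorithm, a separate short argument gives the original bounds.
\end{abstract}

\section{Introduction}

In an average reward CMDP, a learner follows one trajectory in an unknown environment and tries to maximize its long-run reward while keeping a second long-run average nonnegative. When there are many states, its policies are described by a parameter $\theta\in\Rd$ and trained by gradient steps. The first regret guarantee in this setting is due to Bai, Mondal and Aggarwal. Their main result \cite[Theorem 2]{bai2024} says that, for large $T$, a primal-dual policy gradient algorithm satisfies
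\begin{equation}\label{eq:target}
\begin{aligned}
\E[\mathrm{Reg}_T]&\le T\sqrt{\eb}+\tO(T^{4/5})+\cO(\tmix),\\
\E[\mathrm{Vio}_T]&\le T\delta\sqrt{\eb}+\tO(T^{4/5})+\cO(\tmix).
\end{aligned}
\end{equation}
Here $\eb$ is an approximation error of the policy class, $\delta$ is the Slater parameter, and $\tO$ hides logarithms and problem constants. This paper gives a simpler proof of \eqref{eq:target} for the same algorithm and the same tuning. Table \ref{tab} compares the arguments.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|c|}
\hline
Step & Proof in \cite{bai2024} & Theorem \ref{thm:regret} & Theorem \ref{thm:subset} (subsets of $\Rd$)\\
\hline
Gradient estimator & Auxiliary CMDP with resets & Not needed & Doob's inequality\\
\hline
Lagrangian gap & KL potential and ascent & One maximization & Ascent\\
\hline
Dual iterates & Telescoping & Not needed & Telescoping\\
\hline
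Isolating the cost & Strong duality & One subtraction & Mixing in a Slater policy\\
\hline
Passing to regret & Sensitivity of value functions & Mixing bound & Mixing bound\\
\hline
Sublinear term & $\tO(T^{4/5})$ & $T^{3/5}$ & $\tO(T^{4/5})$\\
\hline
\end{tabular}
\caption{The tools used in the original proof and in the two proofs given here.}
\label{tab}
\end{table}

{\bf Challenges and Contribution:} The assumptions of \cite{bai2024} bound the Lagrangian gap by $\sqrt{\eb}$ plus a multiple of the gradient norm. Naskar et al.\ \cite{naskar} observed that the gradient term can be deleted from such an inequality when it holds on all of $\Rd$. This alone does not give the violation bound in \eqref{eq:target}. An infeasible policy can earn more than the constrained optimum, and the surplus can mask its violation in the Lagrangian. In \cite[Lemmas 15--18]{bai2024}, the surplus is controlled through strong duality. Our contributions are as follows.
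\begin{itemize}
\item We note that the assumptions bound the \emph{absolute value} of the Lagrangian gap. Deleting the gradient term and subtracting the gaps at the multipliers $0$ and $2/\delta$ isolates the cost, with exactly the constant $\delta\sqrt{\eb}$ of \eqref{eq:target}. A textbook mixing bound then gives the theorem. The whole proof is in Appendix \ref{app:main}.
\item The update of $\theta$ in \cite{bai2024} has no projection, so we take the parameter set $\Theta$ to be $\Rd$. This is also how \cite[Sections 2--3]{naskar} reads the assumptions of \cite{bai2024}. However, \cite{bai2024} does not specify $\Theta$. We therefore also prove \eqref{eq:target} for every $\Theta$ that contains the path of the algorithm (Appendix \ref{app:subset}). The idea there is to split the gradient error into a part that is small in mean square and a part that is small in mean. The first proof does not depend on the second.
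\end{itemize}

{\bf Related work for unconstrained RL:} The closest work is \cite[Theorem 3.5 and Corollary 3.6]{naskar}. It uses Ekeland's principle \cite{ekeland} to show that, for an unconstrained average reward, assumptions of this kind make every parameterized policy $\sqrt{\eb}$-optimal. The variational step of our Theorem \ref{thm:global} is theirs, applied to an absolute value. We carry it out with the elementary penalization of \cite{hu}. The one-sided gradient domination inequality is due to Ding, Zhang and Lavaei \cite[Lemma 4.7]{dzl} in the discounted setting. The advantage estimator comes from \cite{wei2020}, and was used with general parameterization in \cite{bai2023,ganesh}.

{\bf Related work for constrained RL:} The monograph \cite{monograph} surveys average reward CMDPs, including the algorithm studied here. Xu et al.\ \cite{xu} obtain a faster convergence rate for a different, actor-critic algorithm under additional assumptions on the critic. The telescoping of the dual iterates in Appendix \ref{app:subset} is the usual one \cite{ding2020,bai2024}, and mixing with a Slater point is a standard device of convex optimization.

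\section{Formulation}\label{sec:form}

We use the model of \cite{bai2024}. The CMDP has finite state and action spaces $\mathcal S$ and $\mathcal A$, a transition kernel $P$, a reward $r(s,a)\in[0,1]$ and a cost $c(s,a)\in[-1,1]$. A stationary policy $\pi$ induces a kernel $P^\pi$ on $\mathcal S$. We write $z_t=(s_t,a_t)$, and all logarithms are to base $2$.

\begin{assumption}\label{as:erg}
For every policy $\pi$, the kernel $P^\pi$ is irreducible and aperiodic.
\end{assumption}

Let $d^\pi$ be the stationary distribution of $P^\pi$. Put $\nu^\pi(s,a)=d^\pi(s)\pi(a|s)$ and $J_g^\pi=\E_{\nu^\pi}[g]$ for $g\in\{r,c\}$. Let $\pi^*$ maximize $J_r^\pi$ among all policies with $J_c^\pi\ge0$. Regret and constraint violation are
\[
\mathrm{Reg}_T=\sum_{t=0}^{T-1}\big(J_r^{\pi^*}-r(z_t)\big),\qquad \mathrm{Vio}_T=-\sum_{t=0}^{T-1}c(z_t).
\]
The learner uses policies $\pi_\theta$, $\theta\in\Theta$, which are positive and differentiable in $\theta$. Except in Theorem \ref{thm:subset} and its proof, $\Theta=\Rd$. We abbreviate $\nu_\theta=\nu^{\pi_\theta}$ and $J_g(\theta)=J_g^{\pi_\theta}$, and denote the score by $\psi_\theta(s,a)=\nabla_\theta\pi_\theta(a|s)/\pi_\theta(a|s)$. Expectation along trajectories of $\pi_\theta$ is written $\E_\theta$.

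\begin{definition}
The mixing time $\tmix$ is the least $t\ge1$ such that $(P^{\pi_\theta})^t(s,\cdot)$ is within distance $1/4$ of $d^{\pi_\theta}$ for all $s$ and all $\theta\in\Theta$. Either total variation or $\ell_1$ distance may be used. The hitting time is $\thit=\sup_{\theta\in\Theta}\max_s 1/d^{\pi_\theta}(s)$.
\end{definition}

Both are finite by ergodicity, and $|\mathcal S|\le\thit$. We use the standard bound $\lVert (P^{\pi_\theta})^t(s,\cdot)-d^{\pi_\theta}\rVert_1\le 2^{1-\lfloor t/\tmix\rfloor}$ \cite[Section 4.5]{lp}. Applied from $s_1$, it shows that the law of $z_t$ given $z_0$ is within $\ell_1$ distance $4\cdot2^{-t/\tmix}$ of $\nu_\theta$. Since $1-2^{-x}\ge x/2$ on $[0,1]$, summing gives
\begin{equation}\label{eq:mix}
\sum_{t\ge n}\norm{\E_\theta[h(z_t)\mid z_0]-\E_{\nu_\theta}[h]}\le 8\tmix\,2^{-n/\tmix}\max_z\norm{h(z)}
\end{equation}
for every $n\ge0$ and every scalar or vector valued function $h$. In particular, the value and advantage functions
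\[
Q_g^\theta(z)=\sum_{t\ge0}\big(\E_\theta[g(z_t)\mid z_0=z]-J_g(\theta)\big),\quad
V_g^\theta(s)=\sum_a\pi_\theta(a|s)Q_g^\theta(s,a),\quad A_g^\theta=Q_g^\theta-V_g^\theta
\]
are well defined. Separating the term $t=0$ gives the Bellman equation
\begin{equation}\label{eq:bellman}
A_g^\theta(s,a)=g(s,a)-J_g(\theta)+\E_{s'\sim P(\cdot|s,a)}[V_g^\theta(s')]-V_g^\theta(s).
\end{equation}

\section{The Primal-Dual Algorithm}\label{sec:alg}

The algorithm of \cite{bai2024} ascends in $\theta$ and descends in $\lambda$ on the Lagrangian $\JL(\theta,\lambda)=J_r(\theta)+\lambda J_c(\theta)$. We also write $\JL(\pi,\lambda)=J_r^\pi+\lambda J_c^\pi$ and $A^\theta_{\mathrm L,\lambda}=A_r^\theta+\lambda A_c^\theta$. The multiplier is kept in $[0,2/\delta]$, where $\delta$ is given by the next assumption.

\begin{assumption}[Slater condition]\label{as:slater}
We have $J_c(\bar\theta)\ge\delta$ for some $\bar\theta\in\Theta$ and $\delta\in(0,1)$.
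\end{assumption}

Let $T\ge2$, and let $L$ be a smoothness constant of $J_r$ and $J_c$. The tuning is
\[
N=4\tmix\log T,\quad H=16\thit\tmix T^{2/5}(\log T)^2,\quad K=\frac TH,\quad \alpha=\frac1{4L(1+2/\delta)},\quad \beta=T^{-2/5}.
\]
As in \cite{bai2024}, we treat $N$, $H$ and $K$ as integers.

\begin{algorithm}[ht]
\caption{The primal-dual policy gradient method of \cite{bai2024}}
\label{alg}
\begin{algorithmic}[1]
\STATE Start from $\theta_1\in\Theta$ and $\lambda_1=0$.
\FOR{$k=1,\dots,K$}
\STATE Continue the trajectory for $H$ steps under $\pi_{\theta_k}$. Relabel these steps $z_0,\dots,z_{H-1}$.
\STATE Set $\omega_k=\frac1H\sum_{t=0}^{H-1}\hat A(z_t)\psi_{\theta_k}(z_t)$, with $\hat A$ as in \eqref{eq:Ahat}, and $\hat J_{c,k}=\frac1{H-N}\sum_{t=N}^{H-1}c(z_t)$.
\STATE Set $\theta_{k+1}=\theta_k+\alpha\omega_k$. Let $\lambda_{k+1}$ be the projection of $\lambda_k-\beta\hat J_{c,k}$ onto $[0,2/\delta]$.
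\ENDFOR
\end{algorithmic}
\end{algorithm}

To define $\hat A(s,a)$ in epoch $k$, let $\tau_1$ be the first visit to $s$, and let $\tau_{i+1}$ be the first visit to $s$ at or after time $\tau_i+2N$. Let $M$ be the number of $i$ with $\tau_i\le H-1-N$. Then
\begin{equation}\label{eq:Ahat}
\hat A(s,a)=\frac1M\sum_{i=1}^M Z_i,\qquad Z_i=\left(\frac{\mathbf 1(a_{\tau_i}=a)}{\pi_{\theta_k}(a|s)}-1\right)\sum_{t=\tau_i}^{\tau_i+N-1}(r+\lambda_kc)(z_t),
\end{equation}
with $\hat A(s,a)=0$ if $M=0$. The estimate $\omega_k$ imitates the second of two classical identities, the performance difference formula (see \cite{wei2020}) and the policy gradient theorem \cite{sutton}. We include their proofs.

\begin{lemma}\label{lem:id}
Under Assumption \ref{as:erg}, for every policy $\pi$, every $\theta\in\Theta$ and every $\lambda$,
\[
\JL(\pi,\lambda)-\JL(\theta,\lambda)=\E_{\nu^\pi}\big[A^\theta_{\mathrm L,\lambda}\big],\qquad
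\nabla_\theta\JL(\theta,\lambda)=\E_{\nu_\theta}\big[A^\theta_{\mathrm L,\lambda}\psi_\theta\big].
\]
\end{lemma}

\section{Global Convergence Analysis}\label{sec:global}

The remaining assumptions of \cite{bai2024} concern the policy class. That paper also requires the score to be Lipschitz in $\theta$, which we do not need.

\begin{assumption}\label{as:score}
We have $\norm{\psi_\theta(s,a)}\le G$ for all $\theta\in\Theta$ and all $(s,a)$.
\end{assumption}

\begin{assumption}\label{as:bias}
For $\theta\in\Theta$ and $\lambda\in[0,2/\delta]$, let $\omega^*_{\theta,\lambda}$ minimize $\E_{\nu_\theta}[(\psi_\theta\cdot\omega-A^\theta_{\mathrm L,\lambda})^2]$ over $\omega\in\Rd$. Then
\[
\E_{\nu^{\pi^*}}\big[(\psi_\theta\cdot\omega^*_{\theta,\lambda}-A^\theta_{\mathrm L,\lambda})^2\big]\le\eb .
\]
\end{assumption}

\begin{assumption}\label{as:fisher}
For some $\mu_F>0$ and all $\theta\in\Theta$, the Fisher matrix $F(\theta)=\E_{\nu_\theta}[\psi_\theta\psi_\theta^\top]$ satisfies $F(\theta)\succeq\mu_FI$.
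\end{assumption}

Define the Lagrangian gap $\Delta_\lambda(\theta)=\JL(\pi^*,\lambda)-\JL(\theta,\lambda)$. It can be negative, because $\pi^*$ need not maximize the Lagrangian. Assumption \ref{as:bias} bounds a square, so it controls both signs.

\begin{lemma}\label{lem:dom}
Under Assumptions \ref{as:erg}--\ref{as:fisher}, for all $\theta\in\Theta$ and $\lambda\in[0,2/\delta]$,
\[
|\Delta_\lambda(\theta)|\le\sqrt{\eb}+\frac G{\mu_F}\norm{\nabla_\theta\JL(\theta,\lambda)}.
\]
\end{lemma}

We apply this lemma at a point where $|\Delta_\lambda|$ is nearly maximal and the gradient is nearly zero. Since $\Delta_\lambda$ is affine in $\lambda$, the two extreme multipliers then separate the reward from the cost.

\begin{theorem}\label{thm:global}
Let Assumptions \ref{as:erg}--\ref{as:fisher} hold with $\Theta=\Rd$. Then every $\theta$ satisfies
\[
\big|J_r^{\pi^*}-J_r(\theta)\big|\le\sqrt{\eb},\qquad \big|J_c^{\pi^*}-J_c(\theta)\big|\le\delta\sqrt{\eb}.
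\]
In particular, $-J_c(\theta)\le\delta\sqrt{\eb}$.
\end{theorem}

Averaging over the iterates gives the global convergence theorem \cite[Theorem 1]{bai2024}, without its $\tO(T^{-1/5})$ terms.

\section{Regret and Violation Analysis}\label{sec:regret}

Regret and violation are measured along the trajectory, whereas Theorem \ref{thm:global} concerns stationary averages. Put
\[
\mathcal R=\frac1K\sum_{k=1}^K\E\big[J_r^{\pi^*}-J_r(\theta_k)\big],\qquad \mathcal V=-\frac1K\sum_{k=1}^K\E\big[J_c(\theta_k)\big].
\]
The policy is fixed during each epoch. Condition on the history at the start of epoch $k$ and apply \eqref{eq:mix} with $n=0$. For $g\in\{r,c\}$, the expected sum of $J_g(\theta_k)-g(z_t)$ over the epoch is then at most $8\tmix$. Hence
\begin{equation}\label{eq:convert}
\E[\mathrm{Reg}_T]\le T\mathcal R+8\tmix K,\qquad \E[\mathrm{Vio}_T]\le T\mathcal V+8\tmix K .
\end{equation}
This leads to the main theorem.

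\begin{theorem}\label{thm:regret}
Let Assumptions \ref{as:erg}--\ref{as:fisher} hold with $\Theta=\Rd$. Then Algorithm \ref{alg} satisfies
\[
\E[\mathrm{Reg}_T]\le T\sqrt{\eb}+\frac{T^{3/5}}{2\thit(\log T)^2},\qquad
\E[\mathrm{Vio}_T]\le T\delta\sqrt{\eb}+\frac{T^{3/5}}{2\thit(\log T)^2}.
\]
In particular, \eqref{eq:target} holds.
\end{theorem}

\begin{remark}
The proof uses Assumption \ref{as:slater} only to name $\delta$, and it applies to any rule that chooses $\theta_k$ from the past. So, as \cite{naskar} found for unconstrained problems, the bound does not certify an improvement over $\theta_1$. The assumptions are nevertheless consistent. For example, take one state, three actions, $c\equiv1$, and the softmax policy with logits $(\cos\theta,\sin\theta,0)$. Its Fisher information is positive, continuous and periodic, and all five assumptions hold with suitable constants.
\end{remark}

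One may instead impose the assumptions only on a subset $\Theta$ of $\Rd$. The proof in \cite{bai2024} uses Taylor expansions between consecutive iterates, so under this reading the segments joining them must lie in $\Theta$. This holds, for instance, if $\Theta$ is convex and contains the iterates. The next theorem covers that reading.

\begin{theorem}\label{thm:subset}
Let $\Theta\subseteq\Rd$ almost surely contain the segments $[\theta_k,\theta_{k+1}]$, $1\le k\le K$. Suppose that Assumptions \ref{as:erg}--\ref{as:fisher} hold and that $\nabla J_r$ and $\nabla J_c$ are $L$-Lipschitz on $\Theta$. Then Algorithm \ref{alg} satisfies \eqref{eq:target}.
\end{theorem}

\section{Conclusions}

The regret and violation bounds of \cite{bai2024} follow from a two-sided gradient domination inequality, one maximization and one subtraction. On a restricted parameter set they follow from a short direct analysis of the algorithm. The stationarity bound in that analysis (Lemma \ref{lem:stat}) does not use Assumptions \ref{as:bias} and \ref{as:fisher}. It could therefore be combined with other conditions on the policy class, and it would be useful to find ones for CMDPs that do not already make the initial policy nearly optimal and nearly feasible.

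\appendix

\section{Proofs for the Main Theorem}\label{app:main}

\subsection{Proof of Lemma \ref{lem:id}}
Average \eqref{eq:bellman} over $\nu^\pi$. The two value terms cancel by stationarity, which gives the first identity. Now take $\pi=\pi_{\theta'}$. Since $\sum_a\pi_\theta(a|s)A^\theta_{\mathrm L,\lambda}(s,a)=0$,
\[
\JL(\theta',\lambda)-\JL(\theta,\lambda)=\sum_{s,a}d^{\pi_{\theta'}}(s)\big(\pi_{\theta'}(a|s)-\pi_\theta(a|s)\big)A^\theta_{\mathrm L,\lambda}(s,a).
\]
As $\theta'\to\theta$, every limit point of $d^{\pi_{\theta'}}$ is stationary for $P^{\pi_\theta}$, so $d^{\pi_{\theta'}}\to d^{\pi_\theta}$. The right side is therefore $\E_{\nu_\theta}[A^\theta_{\mathrm L,\lambda}\psi_\theta]\cdot(\theta'-\theta)+o(\norm{\theta'-\theta})$. \qed

\subsection{Proof of Lemma \ref{lem:dom}}
Write $\omega^*=\omega^*_{\theta,\lambda}$. By Lemma \ref{lem:id}, the normal equations for $\omega^*$ read $F(\theta)\omega^*=\nabla_\theta\JL(\theta,\lambda)$. Hence $\norm{\omega^*}\le\norm{\nabla_\theta\JL(\theta,\lambda)}/\mu_F$. Again by Lemma \ref{lem:id},
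\[
\Delta_\lambda(\theta)=\E_{\nu^{\pi^*}}\big[A^\theta_{\mathrm L,\lambda}-\psi_\theta\cdot\omega^*\big]+\E_{\nu^{\pi^*}}[\psi_\theta]\cdot\omega^*.
\]
In absolute value, the first term is at most $\sqrt{\eb}$ by Assumption \ref{as:bias} and Jensen's inequality. The second is at most $G\norm{\omega^*}$. \qed

\subsection{Proof of Theorem \ref{thm:global}}
Fix $\theta$, $\lambda\in[0,2/\delta]$ and $\eta>0$. The function $\Delta_\lambda$ is bounded and differentiable on $\Rd$, so
\[
x\mapsto|\Delta_\lambda(x)|-\eta\norm{x-\theta}
\]
attains its maximum at some point $y$. Choose $\sigma\in\{-1,1\}$ with $\sigma\Delta_\lambda(y)=|\Delta_\lambda(y)|$. By maximality and the triangle inequality, $\sigma\Delta_\lambda(x)-\sigma\Delta_\lambda(y)\le\eta\norm{x-y}$ for all $x$. Thus $\norm{\nabla_\theta\JL(y,\lambda)}=\norm{\nabla\Delta_\lambda(y)}\le\eta$. Comparing $y$ with $x=\theta$ and applying Lemma \ref{lem:dom} at $y$, we get
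\[
|\Delta_\lambda(\theta)|\le|\Delta_\lambda(y)|\le\sqrt{\eb}+G\eta/\mu_F .
\]
Letting $\eta\to0$ gives $|\Delta_\lambda(\theta)|\le\sqrt{\eb}$. The theorem now follows from $J_c^{\pi^*}\ge0$ and the identities
\[
J_r^{\pi^*}-J_r(\theta)=\Delta_0(\theta),\qquad J_c^{\pi^*}-J_c(\theta)=\frac\delta2\big(\Delta_{2/\delta}(\theta)-\Delta_0(\theta)\big).
\]
\qed

\subsection{Proof of Theorem \ref{thm:regret}}
Theorem \ref{thm:global} gives $\mathcal R\le\sqrt{\eb}$ and $\mathcal V\le\delta\sqrt{\eb}$. Substitute these in \eqref{eq:convert}, and note that $8\tmix K=T^{3/5}/(2\thit(\log T)^2)$. \qed

\section{Proofs for Restricted Parameter Sets}\label{app:subset}

This appendix and the next are needed only for Theorem \ref{thm:subset}. Lemmas \ref{lem:id} and \ref{lem:dom} and the bounds \eqref{eq:convert} hold for any $\Theta$, with the same proofs. Put $\Lambda=1+2/\delta$ and $\Gamma=16G\Lambda\tmix$. For $\theta\in\Theta$ and $\lambda\in[0,2/\delta]$ we have $|r+\lambda c|\le\Lambda$. So \eqref{eq:mix} and Lemma \ref{lem:id} give
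\[
|\JL(\theta,\lambda)|\le\Lambda,\qquad \lVert A^\theta_{\mathrm L,\lambda}(z)\psi_\theta(z)\rVert\le\Gamma,\qquad \norm{\nabla_\theta\JL(\theta,\lambda)}\le\Gamma .
\]
We write $g_k=\nabla_\theta\JL(\theta_k,\lambda_k)$. In this appendix, $\cO$ hides only absolute constants.

\subsection{The Gradient Estimator}

The estimate $\hat A$ is evaluated on the same trajectory from which it is computed. An error bound at each fixed pair $(s,a)$ therefore does not directly apply at $z_t$. We put the effect of the sampled actions into a separate term $v_k$, for which a first moment bound suffices.

\begin{lemma}\label{lem:est}
Under Assumptions \ref{as:erg}--\ref{as:score}, we can write $\omega_k=g_k+u_k+v_k$ with
\[
\E\norm{u_k}^2+\Gamma\,\E\norm{v_k}=\cO\big(|\mathcal A|\Gamma^2T^{-2/5}(\log T)^2\big).
\]
\end{lemma}

\begin{proof}
Condition on the history at the start of epoch $k$. Write $\pi,\psi,A$ for $\pi_{\theta_k},\psi_{\theta_k},A^{\theta_k}_{\mathrm L,\lambda_k}$, and put $D=\hat A-A$. Let $n_s$ be the number of visits to $s$ in the epoch. Let $\hat\pi(a|s)$ be the fraction of these visits at which $a$ is played, or $0$ if $n_s=0$. Suppressing the arguments $(s,a)$, we have
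\[
\omega_k-g_k=\underbrace{\frac1H\sum_{t=0}^{H-1}h(z_t)}_{u'}+\underbrace{\frac1H\sum_{s,a}n_s\pi D\psi}_{u''}+\underbrace{\frac1H\sum_{s,a}n_s(\hat\pi-\pi)D\psi}_{v_k},\qquad h=A\psi-g_k .
\]
Set $u_k=u'+u''$. The function $h$ has stationary mean zero and norm at most $2\Gamma$. Expanding the square and using \eqref{eq:mix},
\[
\E\norm{u'}^2\le\frac2{H^2}\sum_{0\le t\le t'<H}\E\Big[\norm{h(z_t)}\,\norm{\E[h(z_{t'})\mid z_t]}\Big]\le\frac{64\tmix\Gamma^2}H\le4\Gamma^2T^{-2/5}.
\]
For the other two terms, define
\[
U=\frac1H\sum_{s,a}n_s\pi D^2,\qquad W=\frac1H\sum_{s,a}\frac{n_s(\hat\pi-\pi)^2}{\pi}.
\]
The weights $n_s\pi/H$ sum to one. By Cauchy--Schwarz,
\begin{equation}\label{eq:UW}
\norm{u''}^2\le G^2U,\qquad \Gamma\norm{v_k}\le\Gamma G\sqrt{UW}\le G^2U+\Gamma^2W .
\end{equation}

To bound $\E U$ and $\E W$, fix $(s,a)$ and extend the trajectory indefinitely under $\pi$. It visits $s$ infinitely often. The indicators that $a$ is played at successive visits are i.i.d., with mean and second moment $\pi(a|s)$. Lemma \ref{lem:aux} gives
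\[
\E\big[n_s(\hat\pi-\pi)^2/\pi\big]=\cO(\log T).
\]

The variables $Z_i$ in \eqref{eq:Ahat} are computed from disjoint stretches of the trajectory, each starting in $s$ at a stopping time. They are i.i.d.\ by the strong Markov property, and $\E Z_1^2\le\Lambda^2N^2/\pi(a|s)$. Their mean is the value that $A(s,a)$ would have if the series defining $Q_r^{\theta_k}$ and $Q_c^{\theta_k}$ were cut after $N$ terms. So \eqref{eq:mix} gives $|\E Z_1-A(s,a)|\le16\Lambda\tmix T^{-4}$.

Every visit to $s$ in the epoch lies in one of the $M$ windows $[\tau_i,\tau_i+2N)$ or in the last $N$ steps. Hence $n_s\le2N(M+1)$, and Lemma \ref{lem:aux} gives
\[
\E[n_s\pi D^2]\le4N\pi\,\E\big[(M+1)(\hat A-\E Z_1)^2\big]+2T(16\Lambda\tmix T^{-4})^2=\cO(\Lambda^2N^3\log T).
\]
Now sum over the at most $\thit|\mathcal A|$ pairs $(s,a)$ and divide by $H=4\thit NT^{2/5}\log T$. This yields $\E U=\cO(|\mathcal A|\Lambda^2N^2T^{-2/5})$ and $\E W=\cO(|\mathcal A|T^{-2/5})$. Since $G\Lambda N\le\Gamma\log T$, the lemma follows from \eqref{eq:UW}.
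\end{proof}

\subsection{First-Order Convergence}

\begin{lemma}\label{lem:stat}
Under the hypotheses of Theorem \ref{thm:subset}, even without Assumptions \ref{as:bias} and \ref{as:fisher},
\[
\gamma^2:=\frac1K\sum_{k=1}^K\E\norm{g_k}^2\le8L\Lambda\Big(\beta+\frac{2\Lambda}K\Big)+\cO\big(|\mathcal A|\Gamma^2T^{-2/5}(\log T)^2\big)=\tO(T^{-2/5}).
\]
\end{lemma}

\begin{proof}
Recall that $\alpha L\Lambda=1/4$. For $x\in[0,1]$, the gradient of $\JL(\cdot,\lambda_k)$ at $\theta_k+x\alpha\omega_k$ differs from $g_k$ by at most $\min\{x\norm{\omega_k}/4,\,2\Gamma\}$. Integrating over $x$,
\[
\frac{\JL(\theta_{k+1},\lambda_k)-\JL(\theta_k,\lambda_k)}\alpha\ge g_k\cdot\omega_k-\min\Big\{\tfrac18\norm{\omega_k}^2,\,2\Gamma\norm{\omega_k}\Big\}.
\]
Put $w=g_k+u_k$. Since $\norm{\omega_k}\le2\max\{\norm w,\norm{v_k}\}$, the minimum is at most $\frac12\norm w^2+4\Gamma\norm{v_k}$. The right side is therefore at least
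\[
g_k\cdot w-\tfrac12\norm w^2-5\Gamma\norm{v_k}=\tfrac12\norm{g_k}^2-\tfrac12\norm{u_k}^2-5\Gamma\norm{v_k}.
\]
On the left side, $\JL(\theta_{k+1},\lambda_k)\le\JL(\theta_{k+1},\lambda_{k+1})+\beta$, because $|\lambda_{k+1}-\lambda_k|\le\beta$ and $|J_c|\le1$. The left sides thus sum to at most $(2\Lambda+\beta K)/\alpha$. Take expectations and apply Lemma \ref{lem:est}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:subset}}

Since $\lambda_kJ_c^{\pi^*}\ge0$, Lemma \ref{lem:dom} and Jensen's inequality give
\begin{equation}\label{eq:primal}
\mathcal R-\frac1K\sum_{k=1}^K\E[\lambda_kJ_c(\theta_k)]\le\sqrt{\eb}+\frac{G\gamma}{\mu_F}.
\end{equation}
Fix $\lambda\in[0,2/\delta]$. The projection is nonexpansive, so
\[
(\lambda_{k+1}-\lambda)^2\le(\lambda_k-\lambda)^2-2\beta(\lambda_k-\lambda)\hat J_{c,k}+\beta^2 .
\]
By \eqref{eq:mix} with $n=N$, the mean of $\hat J_{c,k}$ given the history at the start of epoch $k$ is within $8\tmix T^{-4}/(H-N)\le T^{-4}$ of $J_c(\theta_k)$. Summing over $k$ and using $\lambda_1=0$,
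\[
\frac1K\sum_{k=1}^K\E[\lambda_kJ_c(\theta_k)]+\lambda\mathcal V\le\frac{\lambda^2}{2\beta K}+\frac\beta2+\frac2{\delta T^4}.
\]
Adding \eqref{eq:primal}, we obtain
\begin{equation}\label{eq:joint}
\mathcal R+\lambda\mathcal V\le\zeta+\frac{\lambda^2}{2\beta K},\qquad \zeta=\sqrt{\eb}+\frac{G\gamma}{\mu_F}+\frac\beta2+\frac2{\delta T^4}.
\end{equation}
The choice $\lambda=0$ gives $\mathcal R\le\zeta$.

To bound $\mathcal V$, we may assume that $\mathcal V>0$. Consider the distribution
\[
\nu=\frac1{\delta+\mathcal V}\Big(\frac\delta K\sum_{k=1}^K\E[\nu_{\theta_k}]+\mathcal V\,\nu_{\bar\theta}\Big).
\]
Each $\nu_\theta$ satisfies the linear equations $\sum_{a'}\nu(s',a')=\sum_{s,a}\nu(s,a)P(s'|s,a)$, and hence so does $\nu$. It follows that $\nu=\nu^\pi$ for the policy $\pi(a|s)\propto\nu(s,a)$. This policy is feasible, because $(\delta+\mathcal V)J_c^\pi\ge-\delta\mathcal V+\mathcal V\delta=0$. Since $r\ge0$,
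\[
(\delta+\mathcal V)J_r^{\pi^*}\ge(\delta+\mathcal V)J_r^\pi\ge\delta\big(J_r^{\pi^*}-\mathcal R\big).
\]
As $J_r^{\pi^*}\le1$, this gives $\mathcal R\ge-\mathcal V/\delta$. Now \eqref{eq:joint} with $\lambda=2/\delta$ yields $\mathcal V\le\delta\zeta+2/(\delta\beta K)$. By \eqref{eq:convert},
\[
\E[\mathrm{Reg}_T]\le T\zeta+8\tmix K,\qquad \E[\mathrm{Vio}_T]\le T\delta\zeta+\frac{2T}{\delta\beta K}+8\tmix K .
\]
Lemma \ref{lem:stat} gives $\zeta=\sqrt{\eb}+\tO(T^{-1/5})$. Also $1/(\beta K)=16\thit\tmix T^{-1/5}(\log T)^2$ and $8\tmix K\le T^{3/5}$. This proves \eqref{eq:target}. \qed

\section{An Auxiliary Lemma}

\begin{lemma}\label{lem:aux}
Let $X_1,X_2,\dots$ be i.i.d.\ with mean $m$ and $\E X_1^2\le\sigma^2$. Let $\bar X_n$ be the average of the first $n$ of them, with $\bar X_0=0$. If $T\ge2$ and $M$ is any random variable with values in $\{0,\dots,T\}$, possibly dependent on the $X_i$, then
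\[
\E\big[(M+1)(\bar X_M-m)^2\big]\le33\,\sigma^2\log T .
\]
\end{lemma}

\begin{proof}
Let $S_n=\sum_{i\le n}(X_i-m)$. For $j\ge1$ and $2^{j-1}\le n<2^j$,
\[
(n+1)(\bar X_n-m)^2\le\frac{2S_n^2}n\le2^{2-j}\max_{l\le2^j}S_l^2 .
\]
Doob's inequality for the martingale $(S_l)$ states that $\E\max_{l\le n}S_l^2\le4\E S_n^2$. So the right side has mean at most $16\sigma^2$. At most $1+\log T$ values of $j$ cover $\{1,\dots,T\}$, and the case $M=0$ contributes at most $m^2\le\sigma^2$. The total is at most $(17+16\log T)\sigma^2\le33\sigma^2\log T$.
\end{proof}

\end{document}
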